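# Online Reinforcement Learning in Markov Decision Process with a Minimax Guarantee in Every Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning in a layered episodic Markov decision process (MDP) with $X$ states, $A$ actions, episode length $L$, and unknown transitions and rewards. Leon and Etesami proved a regret bound of $\widetilde O(LX\sqrt{TA})$ over $T$ episodes, and the optimal order is now known to be $L\sqrt{XAT}$, up to logarithmic factors. Such bounds control only a sum, so they allow very poor policies late in learning. We give a polynomial-time algorithm that attains the optimal order in every term of the sum. With high probability, for all $t\le T$, the deterministic policy executed in episode $t$ is within $\widetilde O(L\sqrt{XA/t})$ of optimal. There is no lower-order term, and the policy is updated only $\widetilde O(XA)$ times. The algorithm maintains a feasible solution to the dual of the unknown occupancy measure linear program, slowly lowers its optimism, and rehearses each policy on stored transitions before executing it.

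**Keywords:** Markov decision process, reinforcement learning, regret minimization, last-iterate guarantee, occupancy measure, linear programming duality.

## I. Introduction

A decision-maker who learns by interacting with an unknown system has to try actions that may turn out to be poor. In online reinforcement learning, this cost is usually measured by the regret, the total loss relative to an optimal policy. Small regret says that the learner does well on average, but says little about any given episode. When an episode is a patient, a customer or a flight, we would like each one to benefit from everything learned before it.

In this paper, we ask whether this stronger requirement has a statistical price in episodic MDPs. Our starting point is the main theorem of Leon and Etesami [1]. Their UCRL-LP algorithm has regret $O(LX\sqrt{TA\log(TXA/\delta)})$ with probability $1-5\delta$ and makes $O(XA\log T)$ policy updates.

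Specifically, in the same model, we bound the suboptimality of episode $t$ by $\widetilde O(L\sqrt{XA/t})$, simultaneously for all $t\le T$. Summing over $t$ gives the minimax regret. Thus the stronger requirement costs at most logarithmic factors.

### A. Related Works

UCRL-LP combines the confidence sets of UCRL2 [2] with occupancy measures. For layers of equal size, UCBVI [3] has regret $\widetilde O(L\sqrt{XAT})$ once $T$ is large, which matches the lower bound in [4]. Zhang, Chen, Lee and Du [5] obtain this order for every $T$, that is, without a burn-in period. Zamir, Boone, Zurek and Chen [6] remove the logarithmic factors from the expected regret for large $T$. Li and Tsuchiya [7] attain $\widetilde O(L\sqrt{XAT})$ with adversarial rewards. All these bounds are cumulative. Uniform-PAC bounds and policy certificates [8], [9] limit how many poor episodes occur, but not when they occur.

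The closest work is that of Liu, Li, Wang and Yang [10], who introduce the per-episode requirement under the name *uniform last-iterate guarantee*. They show that standard optimistic bandit algorithms do not meet it at the optimal rate. For MDPs they obtain the rate $t^{-1/2}$ with a larger polynomial factor, by elimination from the exponentially large set of deterministic policies. Elimination also underlies the low-adaptivity algorithms in [11] and [12]. The former is neither minimax optimal nor computationally efficient. The latter uses randomized policies and has a large burn-in.

Our algorithm borrows several devices. Optimism through a fictitious exit goes back to R-max [13]. Estimating differences of value functions is the variance reduction of [14], [15], and we arrange the differences on a binary tree as in [16]. Simulating episodes from stored transitions appears in [17], [18], and sample splitting to decouple the layers appears in [19].

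### B. Contributions

Our contribution is twofold:

- Compared to the theorem in [1] and the optimal regret bounds in [5]–[7], we bound every term of the regret at the minimax rate. This implies regret $\widetilde O(L\sqrt{XAT})$ for all $T$ and all layer sizes, with $\widetilde O(XA)$ policy updates.
- Compared to the last-iterate guarantee in [10], we obtain the optimal dependence on $L$, $X$ and $A$, with no burn-in and in polynomial time. To our knowledge, this is the first minimax per-episode guarantee for deterministic policies.

For cumulative regret alone, our logarithmic factors are worse than those in [5], [6]. Like [1], and unlike [10], we take $T$ as an input. It enters the bound only through $\log T$.

**Notations:** We write $z=(x,a)$ for a state-action pair, $h(z)$ for its layer, and $N=XA$. Inner products are sums over pairs. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithmic factors.

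## II. Problem Formulation

The MDP has a finite state space $\mathcal X$ and a finite action space $\mathcal A$. Taking action $a$ in state $x$ produces a reward in $[0,1]$ with mean $r(x,a)$ and a next state with law $P(\cdot|x,a)$. We use the model of [1].

**Assumption 1.** The states form disjoint layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and every transition leads to the next layer. Given the current pair, the reward and next state are independent of the past and have a fixed, unknown law.

In episode $t$, the learner chooses a policy $\pi_t$, executes it from $x_0$, and observes the trajectory and its rewards. Let $V(\pi)$ be the expected total reward of $\pi$, and let $\pi^*$ maximize it. The regret is

$$\mathtt{Reg}_T=\sum_{t=1}^T\big(V(\pi^*)-V(\pi_t)\big).$$

Our objective is to bound each summand using only deterministic policies $\pi_t:\mathcal X\to\mathcal A$. A randomized policy could hide a very poor action behind a small probability, and this restriction rules that out.

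**Remark 1.** Ordinary optimism fails this objective even when $L=1$. Consider the upper confidence rule with bonus $b(n)=\sqrt{2\log T/n}$, and choose $n$ with $b(n)\approx1/4$. Let two actions have deterministic rewards $1/2$ and $1/2-b(n)+b(T/2)$. After $n$ pulls, the second action has index $1/2+b(T/2)$. It is therefore pulled again near time $T/2$, at a loss of about $1/4$.

## III. Preliminaries: Occupancy Measure and Dual Feasibility

We replace each realized reward $r$ by the loss $(1-r)/L$, with mean $c(z)$. A *sample* at $z$ is a realized loss and next state $(\tilde c,y)$. For a function $f$ on states, $P_zf$ and $\mathrm{Var}_z(f)$ are the mean and variance of $f(y)$, and $\sigma_z(f)$ is the standard deviation of $\tilde c+f(y)$.

We also charge a terminal loss $\Lambda\ge0$ at $x_L$. Let $J^*$ be the optimal loss-to-go, and set

$$Q^*(z)=c(z)+P_zJ^*\in[\Lambda,\Lambda+1],\qquad \mathrm{gap}(z)=Q^*(z)-J^*(x).$$

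Neither $\mathrm{gap}(z)$ nor $\sigma_z(J^*)$ depends on $\Lambda$. The occupancy measure $q^\pi(z)$ is the probability that $\pi$ visits $z$. Telescoping gives

$$\Delta(\pi)\triangleq\frac{V(\pi^*)-V(\pi)}{L}=\langle q^\pi,\mathrm{gap}\rangle .$$

**Definition 1.** A function $J\ge0$ on $\mathcal X$ is *dual feasible* if $J(x_L)=\Lambda$ and $J(x)\le c(z)+P_zJ$ for all $z=(x,a)$.

These are the dual constraints of the linear program $\min_\pi\langle q^\pi,c\rangle+\Lambda$ under the true transition function.

**Proposition 1.** *If $J$ is dual feasible, then $D=J^*-J\ge0$, and every policy $\pi$ satisfies*

$$\sum_zq^\pi(z)\sigma_z(J)^2\le(\Lambda+1)^2,\qquad \sum_zq^\pi(z)\mathrm{Var}_z(D)\le2(\Lambda+1)\big(D(x_0)+\Delta(\pi)\big).$$

*Proof.* Backward induction gives $D\ge0$. The loss accumulated so far plus $J(x_h)$ is a submartingale in $[0,\Lambda+1]$. Each conditional variance is at most the conditional increase of its square, which gives the first bound.

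For the second, let $F=\Lambda+1-D\in[0,\Lambda+1]$. Feasibility gives $P_zF\ge F(x)-\mathrm{gap}(z)$, so

$$\mathrm{Var}_z(D)\le P_zF^2-F(x)^2+2(\Lambda+1)\mathrm{gap}(z).$$

Sum against $q^\pi$ and use $D(x_L)=0$. ∎

**Definition 2.** For a bonus function $b$ with values in $[0,\infty]$, let $\gamma=e^{-b}$ and $\Gamma_h=\prod_{j<h}\gamma(z_j)$. Define

$$q_b^\pi(z)=\mathbb E^\pi\big[\Gamma_{h(z)}\mathbb I\{z_{h(z)}=z\}\big],\qquad p_b(\pi)=\mathbb E^\pi[1-\Gamma_L]=\langle q_b^\pi,1-\gamma\rangle .$$

These describe a trajectory that, after taking $z$, exits at no further loss with probability $1-\gamma(z)$. Its total exit probability is $p_b(\pi)$. An exit avoids the terminal loss, so $\Lambda$ sets the amount of optimism.

**Proposition 2.** *Let $J(x_L)=\Lambda$ and $D=J^*-J$. For every $\pi$, $b$ and $h$,*

$$\mathbb E^\pi[\Gamma_hD(x_h)]=\sum_{z:\,h(z)\ge h}q_b^\pi(z)\Big[(1-\gamma(z))Q^*(z)-\mathrm{gap}(z)+\gamma(z)\big(c(z)+P_zJ\big)-J(x)\Big].\tag{1}$$

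*Moreover, $\Delta(\pi)-p_b(\pi)\le\langle q_b^\pi,\mathrm{gap}\rangle\le\Delta(\pi)$.*

*Proof.* The bracket equals $D(x)-\gamma(z)P_zD$, so the sum telescopes. The second claim holds because the expected sum of gaps after an exit lies in $[0,1]$. ∎

## IV. Algorithm

We call the method *Rehearsed Dual Ascent* (RDA) and present it in Algorithm 1. Its parameters are

$$\ell=\lceil C_0\log(2NT/\delta)\rceil,\qquad R=\text{the least power of two that is at least }N\ell^{13},$$

where $C_0$ is a sufficiently large absolute constant. The algorithm runs in phases $k=0,1,\dots$, each with $R$ rounds. Phase $k$ uses

$$\epsilon=\ell\,2^{-k},\qquad\Lambda=\ell-8-9k,\qquad m=\lceil\epsilon^{-2}\rceil,\qquad w=\lceil\epsilon^{-1}\rceil .\tag{2}$$

Only phases with $k\le\log_2(\ell\sqrt T)+1$ are reached, so $\Lambda\ge\ell/2$. We suppress the phase index below.

There are two kinds of episodes. Samples from *open* episodes are used immediately. Samples from *stored* episodes are appended to a queue at the visited pair. A sample is removed from its queue when it is read.

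> **Algorithm 1: RDA**
>
> **Input:** $\mathcal X$, $\mathcal A$, $T$, $\delta$.
>
> **Initialization:** Empty all queues and set $n_0(z)=0$.
>
> **For** $k=0,1,\dots$, until $T$ episodes have been played:
>
> 1. Set the parameters (2), and set $J_i(x_L)=\Lambda$ for all $i$.
> 2. For $h=L-1,\dots,0$, read $n_0(z)$ samples from the queue of each pair $z$ in layer $h$. Compute $Q_0$ and $J_0$ on this layer by (3) and (5).
> 3. For $i=0,\dots,R-1$:
>    - If $i\ge1$, compute $Q_i$ and $J_i$ by (3)–(5).
>    - Obtain a layer $h_i$ by rehearsal (Section IV-C).
>    - Execute $\pi_i^{h_i}$ for $m$ open episodes and $4\ell m$ stored episodes.
> 4. Set $n_0(z)\leftarrow n_R(z)\,\mathbb I\{n_R(z)\ge\ell^7\}$.
>
> If a read finds an empty queue, keep the current policy until the end.

### A. Confidence Bounds

Fix a pair $z$. At the start of round $i$, take the $n_0(z)$ samples read in Step 2 together with the open samples from rounds $0,\dots,i-1$. Let $n_i(z)$ be their number. Let $\hat\mu_i$ and $\hat\sigma_i^2$ be the sample mean and unbiased sample variance of $\tilde c+J_0(y)$. Define

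$$b_i(z)=\hat\sigma_i\sqrt{\frac{\ell}{n_i(z)}}+\frac{\ell^7}{n_i(z)},\qquad\underline\mu_i(z)=\max\{0,\hat\mu_i-2b_i(z)\}.\tag{3}$$

If $n_i(z)<\ell^7$, set $b_i(z)=\infty$ and $\underline\mu_i(z)=0$ instead. Write $\gamma_i=e^{-b_i}$.

The later functions $J_i$ depend on these samples, so we estimate their increments separately. Consider the binary tree of dyadic subintervals $I$ of $\{0,\dots,R-1\}$, and let $I^+$ be the parent of $I$. Put

$$Z_I=J_{\min I}-J_{\min I^+},$$

with $Z_I=0$ at the root. Then $J_i-J_0=\sum_{I\ni i}Z_I$, and $Z_I$ is fixed before any episode in $I$ is played.

For $i\in I$, suppose $z$ has $n$ open samples from the rounds of $I$ preceding $i$. From the first of these, form $13\ell$ consecutive groups of size $s=\lfloor n/(13\ell)\rfloor$. Set

$$\underline\mu_{I,i}(z)=\min_{\text{groups}}\ \frac1{s+1}\sum_{y\in\text{group}}Z_I(y).\tag{4}$$

This is zero if $s=0$, and in particular if $i=\min I$.

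### B. Dual Update

The algorithm sets

$$Q_0=\gamma_0\underline\mu_0,\qquad Q_i=\max\Big\{Q_{i-1},\ \gamma_i\Big(\underline\mu_i+\sum_{I\ni i}\underline\mu_{I,i}\Big)\Big\},\qquad J_i(x)=\min_aQ_i(x,a).\tag{5}$$

Thus $J_i$ is nondecreasing in $i$, and $Z_I\ge0$. The *reduced cost* of the phase is the known function

$$g(z)=Q_0(z)-J_0(x)\in[0,\ell].$$

### C. Rehearsal

The greedy policy for $Q_i$ may be poor, because (4) lags behind recent increments. We therefore use it only on an initial set of layers. Let $\pi_i^h$ minimize $Q_i(x,\cdot)$ in layers below $h$ and minimize $Q_0(x,\cdot)$ in the other layers, with ties broken by a fixed rule.

The rehearsal starts $w$ simulated walkers at $x_0$ and plays no episode. In each layer it does the following, using independent coins.

1. Every remaining walker chooses the greedy pair $z$ for $Q_i$ and raises an alarm with probability $g(z)/(8\ell)$.
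2. If there is an alarm, the rehearsal ends.
3. Otherwise, every walker exits with probability $1-\gamma_0(z)$. Each survivor reads one sample from the queue of $z$ and moves to its next state.

If the alarm occurs in layer $h$, we set $h_i=h+1$. If there is no alarm, we set $h_i=L$.

## V. Main Results

In this section, we present the per-episode bound. The proof is an induction over phases, with three parts: bounding the executed policies, bounding the dual error, and bounding the use of the queues.

**Theorem 3.** *For every layered MDP, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the deterministic policies executed by RDA satisfy*

$$V(\pi^*)-V(\pi_t)\le O\left(L\sqrt{\frac{XA}{t}}\ \log^{11}\frac{2TXA}{\delta}\right)\qquad\text{for all }t\le T.$$

*In particular, $\mathtt{Reg}_t=\widetilde O(L\sqrt{XAt})$ for all $t\le T$. The algorithm runs in polynomial time and makes $\widetilde O(XA)$ policy updates, at times fixed in advance.*

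**Remark 2.** The rate is optimal up to logarithmic factors. Consider layers of a sufficiently large common size $S$, with $A\ge2$, $L\gtrsim\log_AS$ and $T\ge LSA$. Every algorithm then has worst-case expected regret $\Omega(L\sqrt{XAT})$ [4]. A per-episode bound of $\eta L\sqrt{XA/t}$ with probability $1-1/T$ gives expected regret at most $2\eta L\sqrt{XAT}+L$, so $\eta=\Omega(1)$.

*Proof of Theorem 3.* Give each pair an infinite list of independent samples. Stored episodes take their outcomes from these lists in order, thereby filling the queues. We first analyze an ideal run, which may read a list beyond its filled part and which completes its last phase. This run never inspects the stored episodes, so every entry it reads is independent of its history. The real run agrees with it until a queue is found empty, which Lemma 6 will exclude.

All counts, and the number of concentration events used below, are bounded by a fixed polynomial in $N$, $T$ and $\ell$. Each event fails with probability $O(\ell e^{-\ell})$, provided the earlier ones have held. For large $C_0$, all of them hold with probability at least $1-\delta$, and logarithms of such polynomials are at most $\ell$. The lemmas below are stated on this event. Constants hidden by $\lesssim$ do not depend on $C_0$, so $\ell$ may be taken larger than any of them.

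Fix a phase, and put $D=J^*-J_0$ and $d=D(x_0)$. Let $b_i^*$ be the bonus (3) with $\hat\sigma_i$ replaced by $\sigma_z(J^*)$. The next two lemmas are proved in Appendix I.

**Lemma 1.** *For every $z$ and $i$:*

*(a) $0\le\gamma_i\big(c(z)+P_zJ_0-\underline\mu_i\big)\le4(1-\gamma_i)$.*

*(b) $b_i\le(1+\ell^{-2})b_i^*+\ell^{-4}\mathrm{Var}_z(D)$, and the same holds with $b_i$ and $b_i^*$ exchanged.*

*(c) $Q_i(z)\le\big(\max_{j\le i}\gamma_j(z)\big)\big(c(z)+P_zJ_i\big)$. In particular, $J_i$ is dual feasible.*

**Lemma 2.** *Suppose $b'\le(1+\ell^{-2})b+\ell^{-4}\mathrm{Var}_z(D)$ at every pair. If $\theta p_b(\pi)\le\Delta(\pi)+\eta$, where $1\le\theta\le\ell$ and $\eta\ge0$, then*

$$(\theta-1)p_{b'}(\pi)\le\Delta(\pi)+\eta+2d/\ell^2 .$$

The induction hypothesis says that a policy can be poorly explored only if it is suboptimal:

$$(\Lambda+8)\,p_{b_0^*}(\pi)\le\Delta(\pi)+\epsilon\qquad\text{for every }\pi.\tag{6}$$

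It holds in phase $0$, where $\Lambda+8=\epsilon=\ell$. Assume it for the current phase.

**Bounding the executed policies:** Define $G(\pi)=\langle q_{b_0}^\pi,g\rangle$ and $G_{i,h}=G(\pi_i^h)$. The margin between $\Lambda+8$ in (6) and the terminal loss $\Lambda$ lets $G$ control suboptimality. The following lemmas are proved in Appendix II.

**Lemma 3.** *For every policy $\pi$,*

$$p_{b_0}(\pi)\le G(\pi)+\epsilon,\qquad\Delta(\pi)+d\le\ell\big(G(\pi)+\epsilon\big).$$

*Moreover, $d\le\ell\epsilon$ and $G_{i,h+1}+\epsilon\le\ell(G_{i,h}+\epsilon)$.*

Call round $i$ *premature* if $h_i<L$ and $G_{i,h_i}<2\ell\epsilon$.

**Lemma 4.** *If round $i$ has no alarm in layers below $h$, then $G_{i,h}\le9\ell^2\epsilon$. At least $R/4-\ell$ rounds are not premature.*

There is no alarm below layer $h_i-1$. Lemmas 3 and 4 therefore give $G_{i,h_i}+\epsilon\le10\ell^3\epsilon$, and hence

$$\Delta(\pi_i^{h_i})\le10\ell^4\epsilon\qquad\text{in every round.}\tag{7}$$

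**Bounding the dual error:** The next lemma shows that the truncated policies still explore enough. It is proved in Appendix III.

**Lemma 5.** $J^*(x_0)-J_{R-1}(x_0)\le\epsilon/4$.

Let $b=\min_{i<R}b_i$. Apply (1) to $J_{R-1}$ and $b$ with $h=0$. Lemma 1(c) and Lemma 5 give

$$\Lambda p_b(\pi)\le\Delta(\pi)+\epsilon/4.$$

Let $b'$ be the function $b_0^*$ of the next phase. Since $b'\le b_i^*$ for every $i$, Lemma 1(b) allows us to apply Lemma 2:

$$(\Lambda-1)p_{b'}(\pi)\le\Delta(\pi)+\epsilon/4+2\epsilon/\ell\le\Delta(\pi)+\epsilon/2 .$$

This is (6) for the next phase, because $\Lambda$ decreases by $9$ and $\epsilon$ is halved.

**Bounding the use of the queues:** The last lemma is proved in Appendix IV.

**Lemma 6.** *No read finds an empty queue.*

Thus (7) holds in every phase of the real run. If episode $t$ belongs to phase $k$, then

$$t\le5\ell R\big(k+1+\tfrac43\epsilon^{-2}\big)\lesssim N\ell^{14}(\ell+\epsilon^{-2}).$$

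If $\epsilon^{-2}\ge\ell$, then $\epsilon\lesssim\ell^7\sqrt{N/t}$, and (7) gives $\Delta(\pi_t)\lesssim\ell^{11}\sqrt{N/t}$. Otherwise $t\lesssim N\ell^{15}$, and the same bound follows from $\Delta(\pi_t)\le1$. Multiplying by $L$ proves the per-episode bound, and summing proves the regret bound.

Finally, there are at most $N\ell^{14}$ rounds, of predetermined lengths. Each requires only the averages (3)–(5) and one rehearsal. ∎

## VI. Conclusion

We have shown that the minimax rate in layered episodic MDPs can be attained in every episode, using deterministic policies, polynomial computation and $\widetilde O(XA)$ policy updates. This strengthens the cumulative guarantee of [1] and its successors to a per-episode guarantee, at a logarithmic cost. We have not optimized that cost, and the parameters are too conservative for practical use. Two natural next steps are to reduce the logarithmic factors and to remove the need to know $T$.

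## Appendix I. Proof of Lemmas 1 and 2

We use four probabilistic inequalities.

**(P1)** Let $Y_j\in[0,B]$ be adapted, with conditional means $\bar Y_j$. With probability at least $1-2e^{-\ell}$, all partial sums satisfy

$$\tfrac12\sum\bar Y_j-B\ell\le\sum Y_j\le2\sum\bar Y_j+B\ell .$$

This follows from Ville's inequality, since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

**(P2)** (Bernstein.) Consider $n$ i.i.d. centered variables with variance $v$, bounded above by $B$. Their sum exceeds $\sqrt{2nv\ell}+B\ell$ with probability at most $e^{-\ell}$.

**(P3)** ([20, Theorem 10].) For $n\ge2$ i.i.d. variables in $[0,B]$, the sample and true standard deviations differ by more than $B\sqrt{2\ell/(n-1)}$ with probability at most $2e^{-\ell}$.

**(P4)** ([21, Theorem 1].) A sum of $s$ independent nonnegative variables of mean $\mu$ is at most $(s+1)\mu$ with probability at least $1/13$.

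Let $q_i$ be the occupancy measure executed in round $i$. Define the expected open counts

$$\bar n_i(z)=m\sum_{j<i}q_j(z),\qquad\bar n_{I,i}(z)=m\sum_{j\in I,\,j<i}q_j(z).$$

By (P1), each actual count is at least half its expected count minus $\ell$.

*Proof of Lemma 1.* By backward induction, $\tilde c+J_0(y)\in[0,\ell]$ always. The function $J_0$ on the next layer is fixed before the samples in (3) are seen. We may therefore apply (P2) and (P3) to every prefix of these samples, extending the sequence by independent draws if necessary. For $n=n_i(z)\ge\ell^7$, we get

$$|\hat\sigma_i-\sigma_z(J_0)|\le2\ell\sqrt{\ell/n},\qquad|\hat\mu_i-c(z)-P_zJ_0|\le\hat\sigma_i\sqrt{2\ell/n}+4\ell^2/n\le2b_i .$$

Part (a) follows from $be^{-b}\le1-e^{-b}$. Since $|\sigma_z(J_0)-\sigma_z(J^*)|\le\sqrt{\mathrm{Var}_z(D)}$, we also have

$$|b_i-b_i^*|\le\sqrt{\ell\,\mathrm{Var}_z(D)/n}+2\ell^2/n\le\ell^{-4}\mathrm{Var}_z(D)+\ell^5/n .$$

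Both bonuses are at least $\ell^7/n$, which proves (b). If $n<\ell^7$, then (a) and (b) are trivial.

We record one more consequence. Since $1+\bar n_i\le3\max\{n_i,\ell^7\}$,

$$\min\{1,b_i\}\lesssim\sigma_z(J_0)\sqrt{\frac{\ell}{1+\bar n_i}}+\frac{\ell^7}{1+\bar n_i}.\tag{8}$$

Now write $\mu_I=P_zZ_I$ and $v_I=\mathrm{Var}_z(Z_I)$. The samples in (4) are drawn after $Z_I$ is fixed. For each group size $s$, (P4) shows that $\underline\mu_{I,i}>\mu_I$ with probability at most $(12/13)^{13\ell}\le e^{-\ell}$.

In the other direction, apply (P2) in each group to $\mu_I-Z_I(y)\le\mu_I$. This gives

$$\mu_I-\underline\mu_{I,i}\le\sqrt{\frac{2\ell v_I}{s+1}}+\frac{(\ell+1)\mu_I}{s+1}.$$

Since $1+\bar n_{I,i}\le29\ell(s+1)$, we conclude that

$$0\le\mu_I-\underline\mu_{I,i}\lesssim\min\left\{\mu_I,\ \ell\sqrt{\frac{v_I}{1+\bar n_{I,i}}}+\frac{\ell^2\mu_I}{1+\bar n_{I,i}}\right\}.\tag{9}$$

By (a) and (9), the new candidate in (5) at round $j$ is at most $\gamma_j(c(z)+P_zJ_j)$. Part (c) follows because $J_j\le J_i$ for $j\le i$. ∎

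*Proof of Lemma 2.* For $a\ge1$ and $u,v\ge0$, we have $1-e^{-au-v}\le a(1-e^{-u})+v$. Together with Proposition 1, this gives

$$p_{b'}(\pi)\le(1+\ell^{-2})p_b(\pi)+2\ell^{-3}\big(d+\Delta(\pi)\big).$$

Hence $\theta p_{b'}(\pi)\le(1+3\ell^{-2})\big(\Delta(\pi)+\eta+2d/\ell^2\big)$. It remains to note that $\theta/(1+3\ell^{-2})\ge\theta-1$. ∎

## Appendix II. Proof of Lemmas 3 and 4

*Proof of Lemma 3.* Take $J=J_0$ and $b=b_0$ in (1). By Lemma 1(a), the bracket is at most

$$(\Lambda+5)(1-\gamma_0(z))-\mathrm{gap}(z)+g(z).\tag{10}$$

Writing $p=p_{b_0}(\pi)$, Proposition 2 gives

$$\Delta(\pi)+d\le G(\pi)+(\Lambda+6)p.$$

On the other hand, (6), Lemma 1(b) and Lemma 2 give

$$(\Lambda+7)p\le\Delta(\pi)+d+\epsilon.$$

Combining the two yields $p\le G(\pi)+\epsilon$. Substituting back gives $\Delta(\pi)+d\le\ell(G(\pi)+\epsilon)$. The greedy policy for $Q_0$ has $G=0$, so $d\le\ell\epsilon$.

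If $z$ is greedy for $Q_i$, then $Q_0(z)\le J_i(x)\le J^*(x)$, so $g(z)\le D(x)$. Also, $\pi_i^h$ has zero reduced cost from layer $h$ onward. By (1) and (10),

$$G_{i,h+1}-G_{i,h}\le\mathbb E^{\pi_i^h}[\Gamma_hD(x_h)]\le(\Lambda+5)p_{b_0}(\pi_i^h)\le(\ell-1)(G_{i,h}+\epsilon).\qquad∎$$

*Proof of Lemma 4.* For the analysis, let the walkers continue after an alarm, using auxiliary independent samples. Given the past, they are then independent.

Since $g(z)\le c(z)+P_zJ_0-J_0(x)$, the expected remaining sum of $g$ is at most $\ell$, from any state and under any policy. In particular, $G_{i,h}\le\ell$.

Let $\rho_h$ be the probability that a given walker raises an alarm below layer $h$. Its expected number of such alarms is $G_{i,h}/(8\ell)$. After its first alarm, it raises at most $1/8$ further alarms in expectation. Therefore

$$\frac{G_{i,h}}{9\ell}\le\rho_h\le\frac{G_{i,h}}{8\ell}\le\frac18 .\tag{11}$$

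If $G_{i,h}>9\ell^2\epsilon$, the probability of no alarm below layer $h$ is at most $e^{-w\rho_h}\le e^{-\ell}$. This proves the first claim.

Let $h$ be the largest index with $G_{i,h}<2\ell\epsilon$. A premature round has an alarm below layer $h$. By (11), its conditional probability is at most

$$(\epsilon^{-1}+1)\min\{\epsilon/4,1/8\}\le1/2.$$

The second claim now follows from (P1). ∎

## Appendix III. Proof of Lemma 5

Let $\tilde q_i(z)=q_i(z)\,\mathbb I\{h(z)<h_i\}$, and define

$$\xi_i(z)=c(z)+P_zJ_i-Q_i(z)\in[0,\ell],\qquad S_i=\langle\tilde q_i,\xi_i\rangle .$$

Let $j\le i$ and $W=J_i-J_j$, so that $0\le W\le D$. If $\tilde q_i(z)>0$, then $z$ is greedy for $Q_i$, and

$$P_zW=W(x)+\xi_i(z)-\big[c(z)+P_zJ_j-J_j(x)\big]\le W(x)+\xi_i(z).\tag{12}$$

For $j=0$, the bracket is at least $g(z)$. Summing (12) over initial layers gives

$$G_{i,h_i}\le d+S_i,\qquad\tilde q_i(z)\,P_z(J_i-J_0)\le d+S_i .\tag{13}$$

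Call round $i$ *active* if $S_i\ge\epsilon/4$. Since $d\le\ell\epsilon$, an active round satisfies

$$d+S_i+\epsilon\lesssim\ell S_i .\tag{14}$$

Suppose that Lemma 5 fails. If $h_i=L$, telescoping gives $S_i\ge J^*(x_0)-J_i(x_0)>\epsilon/4$. If $G_{i,h_i}\ge2\ell\epsilon$, then (13) gives $S_i\ge\ell\epsilon$. Thus every round that is not premature is active. We will show that only $O(N\ell^{12})$ rounds are active, contradicting Lemma 4.

The main task is to bound the variances in (9) without losing a power of $L$. For $f\ge0$, write

$$\mathrm{Ent}_z(f)=P_z(f\log f)-(P_zf)\log(P_zf),$$

and define

$$H_i(z)=\frac\epsilon L+\sum_{I\ni i}\mathrm{Ent}_z(J_i-J_{\min I}).$$

The next lemma bounds these entropies along a trajectory. The one after it uses them to bound the variances at a fixed pair over time.

**Lemma 7.** *In an active round, $\langle\tilde q_i,H_i\rangle\lesssim\ell^3S_i$.*

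*Proof.* On $[0,\ell]$, the function $\phi(u)=u\log(e\ell/u)$ is concave and increasing, with $\phi(0)=0$. Extended as a constant beyond $\ell$, it is subadditive. For $W=J_i-J_j$ and $\tilde q_i(z)>0$, (12) therefore gives

$$\mathrm{Ent}_z(W)=\phi(P_zW)-P_z\phi(W)\le\phi(W(x))-P_z\phi(W)+\phi(\xi_i(z)).$$

The tangent at $\epsilon/L$ shows that $\phi(u)\le\ell u+\epsilon/L$. Summing against $\tilde q_i$, whose total mass is at most $L$, we obtain

$$\sum_z\tilde q_i(z)\mathrm{Ent}_z(W)\le\ell(d+S_i)+2\epsilon .$$

At most $\ell$ intervals contain $i$. The claim follows from (14). ∎

**Lemma 8.** *Fix $z$, and let $\kappa_I=v_I/\min_{i\in I}H_i(z)$. Then $\sum_I\kappa_I\lesssim\ell^4$.*

*Proof.* Suppose $f\ge0$ has mean $\mu=P_zf\le M$ and $\mathrm{Ent}_z(f)\le\eta$. Taylor's theorem gives

$$P_z\frac{(f-\mu)^2}{\max\{f,\mu\}}\le2\eta,$$

where $0/0=0$. Restricting to $f>2M$ gives the first bound below. Splitting at $f=4M$ gives the second:

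$$P_z(f-2M)_+\le4\eta,\qquad\mathrm{Var}_z(f)\le8M\eta+4P_z(f-2M)_+^2 .\tag{15}$$

Fix $\eta>0$. Mark a round $i$ if $H_i(z)\le\eta$, and mark an interval if it contains a marked round. For a marked interval $I$, let $i(I)$ be its last marked round, and put

$$f_I=J_{i(I)}-J_{\min I},\qquad M_I=P_z(J_{\max I}-J_{\min I}),\qquad u_I=P_z(f_I-2M_I)_+^2 .$$

Then (15) applies to $(f_I,M_I)$. On each level of the tree, $\sum_IM_I\le\ell$.

Let $I'$ be a marked child of $I$. Since $M_{I'}\le M_I$,

$$u_{I'}-P_z(f_{I'}-2M_I)_+^2\le4M_I\,P_z(f_{I'}-2M_{I'})_+\le16M_I\eta .$$

The functions $f_{I'}$ of the marked children sum to at most $f_I$, because $J_i$ is nondecreasing. The map $u\mapsto(u-2M_I)_+^2$ is nondecreasing and superadditive on $[0,\infty)$. Hence

$$\sum_{I'}u_{I'}\le u_I+32M_I\eta .$$

At the root, (15) gives $u_I\le4\ell\eta$. It follows that $\sum_Iu_I\lesssim\ell^2\eta$ on every level. Using (15) again and summing over levels,

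$$\sum_{I\text{ marked}}\mathrm{Var}_z(f_I)\lesssim\ell^3\eta .$$

For a left child, $Z_I=0$. For a marked right child, $i(I^+)=i(I)$, so $Z_I=f_{I^+}-f_I$. Therefore $\sum_{I\text{ marked}}v_I\lesssim\ell^3\eta$.

In particular, the intervals with $\eta/2<\min_{i\in I}H_i(z)\le\eta$ contribute $O(\ell^3)$ to $\sum_I\kappa_I$. Since $\epsilon/L\le H_i(z)\le2\ell^2$, at most $\ell$ dyadic values of $\eta$ are needed. ∎

We now count the active rounds. By (5), Lemma 1(a) and (9),

$$S_i\le\underbrace{2\ell\,\big\langle q_i,\min\{1,b_i\}\big\rangle}_{\mathrm{Bonus}_i}+\underbrace{\sum_z\tilde q_i(z)\sum_{I\ni i}\big(\mu_I-\underline\mu_{I,i}\big)}_{\mathrm{Lag}_i}.\tag{16}$$

**Bounding Bonus:** Let $\alpha_i=\sum_zmq_i(z)/(1+\bar n_i(z))$. Use (8), Cauchy–Schwarz, Proposition 1 and $m^{-1}\le m^{-1/2}\le\epsilon$ to obtain

$$\mathrm{Bonus}_i\lesssim\epsilon\big(\ell^{5/2}\sqrt{\alpha_i}+\ell^8\alpha_i\big).\tag{17}$$

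Since $\min\{1,u\}\le2\log(1+u)$, telescoping at each pair gives $\sum_i\min\{1,\alpha_i\}\le2N\ell$. Thus at most $2N\ell^{10}$ rounds have $\alpha_i>\ell^{-9}$.

**Bounding Lag:** For each $z$ and $I\ni i$, let $\theta=mq_i(z)/(1+\bar n_{I,i}(z))$, and set

$$\beta_{z,I,i}=\begin{cases}(\ell^7\kappa_I+\ell^2\mu_I)\,\theta,&\theta\le1,\\[6pt]\dfrac{\ell\,\mu_I}{\epsilon+P_z(J_{\min I}-J_0)},&\theta>1.\end{cases}$$

Consider an active round. If $\theta\le1$, use the second bound in (9), with

$$\ell\sqrt{\frac{v_I}{1+\bar n_{I,i}}}\le\ell^{-5}H_i(z)+\frac{\ell^7\kappa_I}{1+\bar n_{I,i}},\qquad\frac1m\le4S_i .$$

If $\theta>1$, use the first bound in (9), with (13), (14) and $J_{\min I}\le J_i$. In both cases,

$$\tilde q_i(z)\big(\mu_I-\underline\mu_{I,i}\big)\lesssim\ell^{-5}\tilde q_i(z)H_i(z)+S_i\beta_{z,I,i}.$$

Writing $\beta_i=\sum_z\sum_{I\ni i}\beta_{z,I,i}$, Lemma 7 gives

$$\mathrm{Lag}_i\lesssim S_i(\ell^{-1}+\beta_i).\tag{18}$$

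To sum the $\beta_i$, fix $z$. For each $I$, the values $\theta\le1$ sum to at most $2\ell$ over $i\in I$, by the same logarithmic telescoping. By Lemma 8 and $\sum_I\mu_I\le\ell^2$, the first case contributes $O(\ell^{12})$ in total.

The second case doubles $1+\bar n_{I,i}$, so it occurs at most $\ell$ times for each $I$. On each level, the $\mu_I$ are increments of $P_zJ_i$ over non-overlapping time intervals. Hence, on each level,

$$\sum_I\frac{\mu_I}{\epsilon+P_z(J_{\min I}-J_0)}\le\log(1+\ell/\epsilon)\le\ell .$$

The second case therefore contributes at most $\ell^4$. Summing over pairs gives $\sum_i\beta_i\lesssim N\ell^{12}$.

Finally, divide (16) by $S_i$. By (17) and (18), an active round with $\alpha_i\le\ell^{-9}$ satisfies $1\lesssim\ell^{-1/2}+\beta_i$, so $\beta_i\gtrsim1$. There are thus $O(N\ell^{12})$ active rounds. For large $C_0$, this is fewer than $R/4-\ell$, which is the required contradiction. ∎

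## Appendix IV. Proof of Lemma 6

Fix a phase and a pair $z$ in layer $h$. If $n_0(z)=0$, then $\gamma_0(z)=0$ and the queue of $z$ is not read in this phase. Otherwise $n_0=n_0(z)\ge\ell^7$. We show that rehearsals consume samples more slowly than the executed policies replace them.

Let $E_i$ be the event that rehearsal $i$ has no alarm in layers $0,\dots,h$, and let $U_i$ be the number of its reads at $z$. Then $U_i=0$ outside $E_i$. By Lemma 4, it suffices to consider rounds with $G_{i,h+1}\le9\ell^2\epsilon$. This condition is determined before the rehearsal starts, and the sums over rehearsals below are restricted to such rounds.

Let the walkers continue after an alarm, as in the proof of Lemma 4. The number that reach $z$ and survive it is binomial, with mean

$$\nu_i=w\,q_{b_0}^{\pi_i^{h+1}}(z)\,\gamma_0(z).$$

We have $\gamma_0\le(1-\gamma_0)/b_0$ and $b_0\ge\ell^7/n_0$. Lemma 3 and $p_{b_0}\le1$ then give

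$$\nu_i\le\frac{n_0}{\ell^7}\,w\,p_{b_0}(\pi_i^{h+1})\le\frac{n_0}{\ell^7}(9\ell^2+2)\le\frac{10n_0}{\ell^5}.$$

By (P1), $U_i\le2\nu_i+\ell\le B$, where $B=21n_0/\ell^5$.

A walker reads at $z$ only if the other $w-1$ walkers have raised no alarm. Conditionally on the past, (11) therefore gives

$$\mathbb E[U_i]\le\nu_i(1-\rho_{h+1})^{w-1}\le\tfrac87\,\nu_i\,\mathbb P(E_i).$$

Apply (P1) to $\min\{U_i,B\}$ and to $\nu_i\mathbb I\{E_i\}$. This yields

$$\sum_{j\le i}U_j\le5\sum_{j\le i}\nu_j\mathbb I\{E_j\}+6B\ell .$$

On $E_j$, the executed policy is greedy for $Q_j$ through layer $h$, so $\nu_j\le mq_j(z)$. The current round contributes at most $5B$, and $5B+6B\ell\le n_0$. Including Step 2, the phase has thus made at most $2n_0+5\bar n_i(z)$ reads at $z$ by the end of rehearsal $i$.

Now suppose that the first empty queue is found at $z$, in phase $k$. Up to this moment, the real and ideal runs agree. Let $n$ be the number of open visits to $z$ so far, over all phases, and let $\bar n$ be the sum of the conditional probabilities of such a visit.

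A read requires $n\ge\ell^7$, while (P1) gives $n\le2\bar n+\ell$. Hence $\bar n\ge\ell$ and $n\le3\bar n$. Since $n_0\le n$ in every phase so far, the total number of reads requested at $z$ is at most

$$2(k+1)n+5\bar n\le\ell\bar n .$$

Each completed round has $4\ell$ stored episodes per open episode. Applying (P1) to the stored episodes of the real run, the queue has received at least $2\ell\bar n-\ell\ge\ell\bar n$ samples. It can therefore serve every request, a contradiction. ∎
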